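# AN ELEMENTARY ANALYSIS OF THE EXPLORATION/SELECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exploration/selection algorithm minimizes a function on a finite connected graph with a population of $n$ individuals. François (2002) derived its hitting times, its convergent cooling schedules and its optimal convergence exponent from Freidlin–Wentzell theory and a theorem of Trouvé. This article gives direct proofs, valid as soon as $n$ exceeds a geometric constant $D_*$, which is weaker than the original hypothesis. The hitting time theorem, the cooling criterion, the existence of the exponent and its lower bound need no other assumption. The published upper bound on the exponent, and its expression through cycles, are proved when every global minimum keeps positive stationary mass at low temperature, as happens when the minimum is unique. An example on eight vertices shows that these two assertions are false in the generality in which they were stated.

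*AMS subject classifications.* Primary 60J10; secondary 90C59.
*Key words and phrases.* Evolutionary algorithms, simulated annealing, Green functions.

## 1. Introduction

An evolutionary algorithm whose mutation probability tends to zero resembles simulated annealing, and it raises the same three questions. How long does it take to find a minimum? How fast may it be cooled? How small can its error be after a prescribed number of steps?

Following the work of Cerf (1996) on genetic algorithms, François (2002) answered these questions for the exploration/selection (E/S) algorithm. His proofs compute with the spanning graphs and cycles of Freidlin and Wentzell (1984). They then invoke the general annealing theorem of Trouvé (1996a, b), which extends Hajek (1988) and Catoni (1992). This machinery is still the usual one for finite horizons [see Fukushima-Kimura and Sakai (2026)], and I know of no other proof of François's theorems.

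The proofs below use none of it. They rest on the fact that mean occupation times are rational functions of the mutation probability. Counting the crossings of one cut gives the hitting time. The rescaled hitting time is then Lipschitz in the parameter, and a telescoping sum gives the cooling criterion. The exponent comes from a triangular system of scalar inequalities.

Several ingredients are borrowed. The reduction to uniform populations is Cerf's. The trajectory with a single explorer, and the use of a geodesic to bound the exponent from above, are François's. Orders of magnitude were balanced across cuts by Connors and Kumar (1988). The regularity of rational kernels was exploited by Anily and Federgruen (1987), and telescoping along a Poisson equation is standard in stochastic approximation [Benveniste, Métivier and Priouret (1990)]. Ranking states by their escape probabilities comes from metastability theory [Bovier, Eckhoff, Gayrard and Klein (2002), Betz and Le Roux (2016)]. Cooling in stages that depend on the horizon goes back to Catoni.

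Section 2 defines the algorithm and Section 3 states the results. Sections 4 and 5 collect the tools, and Section 6 contains the proofs. Section 7 gives the counterexample to part of François's third theorem. Two complements to that theorem are placed in the Appendix.

## 2. The exploration/selection algorithm

Let $E$ be the vertex set of a finite connected undirected graph with distance $d$. Let $f$ be a nonconstant function on $E$, and $A^*$ its set of global minima. A population is an element $x$ of $X=E^n$. Its *leader* $\hat x$ is the position of its best individual, ties being broken by the lowest label.

In one step the individuals act independently.

- With probability $1-p$, an individual moves to $\hat x$.
- With probability $p$, it *mutates*. It draws a uniform neighbor of its position and moves there, unless that neighbor is $\hat x$, in which case it stays.

The transition matrix is denoted by $Q=Q_p$, and $p=e^{-1/T}$, where $T$ is the temperature. Under a cooling schedule, the step from $X_{t-1}$ to $X_t$ uses $p_t=e^{-1/T(t)}<1$.

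A vertex $a$ is identified with the uniform population $(a,\dots,a)$. A step is *quiet* if no individual mutates, and *total* if all do. A quiet step leads from $x$ to $\hat x$, and only a total step can increase $f(\hat x)$. For neighbors $a$ and $b$,

$$Q(a,b)\ge (p/|E|)^n. \tag{2.1}$$

Hence for $0<p<1$ there is a unique stationary law $\mu=\mu_p$, and it charges every vertex.

## 3. Main results

### 3.1. Definitions

A nonempty set $A\subset E$ is *equifitness* if $f$ takes a single value $f(A)$ on it. For such a set, put

$$A^-=\{c\notin A: f(c)\le f(A)\},\qquad D(A)=d(A,A^-).$$

Call $A$ *admissible* if it misses $A^*$ and any two of its points are joined by a path along which $f\ge f(A)$. François's constants are

$$n_*=\max_{a\notin A^*}d(a,A^*),\qquad D_*=\max_{A\text{ admissible}}D(A).$$

They satisfy $1\le D_*\le n_*$. Finally, let

$$\mathcal W^*=\{a\in E:\ \liminf_{p\to0}\mu_p(a)>0\},\qquad n_\circ=\max_{a\notin A^*}d(a,\mathcal W^*).$$

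### 3.2. Statements

Throughout the paper, **$n>D_*$**. This covers the original hypothesis $n>n_*$.

**THEOREM 1** (Hitting time). *Let $\tau=\inf\{t\ge1:\hat X_t\in A^*\}$. As $T\to0$, the quantity $\max_{\hat x\notin A^*}\mathbb E_x\tau$ stays between two positive multiples of $e^{D_*/T}$. In particular, $T\log\max_{\hat x\notin A^*}\mathbb E_x\tau\to D_*$.*

**THEOREM 2** (Cooling schedules). *Let $T(t)$ be nonincreasing and tend to $0$. Then $\mathbb P_x(\hat X_t\in A^*)\to1$ for every $x$ if and only if*

$$\sum_{t\ge1}e^{-D_*/T(t)}=\infty .$$

**THEOREM 3** (Convergence exponent). *Let*

$$\mathcal E(t)=\inf_{0\le T(t)\le\dots\le T(1)}\ \max_{x\in X}\ \mathbb P_x(\hat X_t\notin A^*).$$

(i) *There are positive constants $R_1,R_2,\alpha_*$ such that $R_1t^{-\alpha_*}\le\mathcal E(t)\le R_2t^{-\alpha_*}$ for all $t\ge1$. Moreover,*

$$\frac{n-D_*}{D_*}\le\alpha_*\le\frac{(n-1)(n_\circ+1-D_*)}{D_*}. \tag{3.1}$$

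(ii) *Always $\mathcal W^*\subset A^*$. Equality holds if $|A^*|=1$ or if $n>2n_*$.*

(iii) *If $\mathcal W^*=A^*$, then $n_\circ=n_*$, and $\alpha_*$ is the convergence exponent defined through cycles (see Appendix A.2).*

**REMARK.** François states that, for $n>n_*$, the constant $\alpha_*$ is the exponent defined through cycles and satisfies

$$\frac{n-n_*}{D_*}\le\alpha_*\le\frac{n(n_*+1-D_*)+n_*-1-D_*}{D_*}. \tag{3.2}$$

His lower bound follows from (3.1). So does his upper bound when $\mathcal W^*=A^*$, since $(n-1)m\le nm+m-2$ for $m=n_*+1-D_*\ge1$. His proof relies on the equality $\mathcal W^*=A^*$, asserted in his Theorem 5 for all $n>n_*$. Section 7 shows that this equality can fail, and that the upper bound and the identification of $\alpha_*$ can fail with it.

## 4. Notation and elementary facts

Write $D=D_*$ and $B=\{x:\hat x\notin A^*\}$. Fix $p_0=1/(3n)$. Estimates for a fixed parameter concern $0<p\le p_0$, where each step is quiet with probability at least $1-np\ge2/3$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on the graph, $f$ and $n$. The same is true of $C$, whose value may change. Inequalities between vectors or matrices are entrywise.

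Stationary probabilities, hitting probabilities and mean occupation times solve linear systems, so they are rational in $p$. The set of possible transitions does not depend on $p$, so each of them is either identically zero or positive.

**LEMMA 1.** *Let $\varphi$ be rational, finite and positive on $(0,p_0]$. Then $\varphi\asymp p^k$ for an integer $k$. If $\varphi$ is bounded, then it is Lipschitz, and $e^{Kp}\varphi(p)$ is nondecreasing for all large $K$.*

**PROOF.** Write $\varphi=p^k\psi$ with $\psi$ smooth and positive on $[0,p_0]$. If $\varphi$ is bounded, then $k\ge0$, and any $K\ge\max|\psi'/\psi|$ will do. □

One $K$ is fixed for the finitely many functions met below. Define $W$ by $\mu(x)\asymp p^{W(x)}$, with $W(x)=\infty$ if $\mu(x)=0$. Nonuniform populations have total mass at most $np$. Hence $\mathcal W^*=\{W=0\}$, and this set is nonempty.

For a set $Z\subset X$ containing a vertex, the *Green matrix* $G(x,y)$ is the mean number of visits from $x$ to $y$ before $Z$ is hit. It vanishes if $x$ or $y$ is in $Z$. Stopping at the first visit to $y$, or to $z$, gives

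$$G(x,y)\le G(y,y),\qquad G(x,z)G(z,y)\le G(z,z)G(x,y).$$

Summing the second inequality over $z$ gives

$$G^2\le(\operatorname{tr}G)\,G. \tag{4.1}$$

## 5. Uniform populations

Let $Y$ be the chain on $E$ formed by the successive visits to uniform populations, and let $r$ be its transition matrix. The restriction of $\mu$ to $E$ is invariant for $r$. Thus the *flows* $\mu(a)r(a,b)$ balance across every cut of $E$.

**LEMMA 2.** *Let $k=d(a,b)\ge1$. Then:*

(i) *$r(a,b)\lesssim p^k$;*

(ii) *$r(a,b)\lesssim p^{n+k-1}$ if $f(b)>f(a)$;*

(iii) *$r(a,b)\gtrsim p^k$ if $b$ minimizes $f$ on some geodesic from $a$ to $b$.*

**PROOF.** A transition of $Y$ ends no later than the first quiet step. If at least $m$ mutations precede that step, then at least $m$ occur in the first $m$ steps, which has probability at most $\binom{nm}{m}p^m$. The largest distance from $a$ to an individual grows by at most one per step, and does not grow in a quiet step. So reaching $b$ takes at least $k$ nonquiet steps. In case (ii), one of them is total. This proves (i) and (ii).

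For (iii), let individual 1 follow the geodesic by $k$ consecutive mutations while no other individual mutates. The leader is always an earlier vertex of the geodesic. Hence no move is forbidden and the population stays nonuniform. On arrival $b$ is the leader, because label 1 wins ties. One quiet step completes the transition. □

**LEMMA 3.** *Let $A$ be equifitness with $A^-\neq\varnothing$, and let $j=D(A)$.*

(i) *If $A$ misses $A^*$, then $j\le D$.*

(ii) *If $j\le n$, then $r(a,c)\gtrsim p^j$ for some $a\in A$ and $c\in A^-$. Moreover, every transition of $Y$ out of $A$, or out of $A^-$, has probability $\lesssim p^j$.*

**PROOF.** Consider a shortest path from $A$ to $A^-$. Its inner vertices belong to neither set, so they satisfy $f>f(A)$. Lemma 2(iii) now gives the first claim of (ii). A transition out of either set enters the other one or increases $f$, so Lemma 2(i) and (ii) give the second claim.

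For (i), let $A_1\subset A$ be a class of the relation "joined by a path along which $f\ge f(A)$". It is admissible, so a shortest path from $A_1$ to $A_1^-$ has length at most $D$. Its inner vertices satisfy $f>f(A)$. If its endpoint were in $A$, it would therefore be in $A_1$, which is impossible. So the endpoint is in $A^-$. □

From now on, $A_0$ is a fixed admissible set with $D(A_0)=D$.

**LEMMA 4.** *Start from a vertex of $A_0$, with any nonincreasing schedule. The leader stays in $A_0$ up to time $t$ with probability at least $1-(n+1)\sum_{s\le t}p_s^D$.*

**PROOF.** With at least this probability, no step up to time $t$ is total and no individual mutates $D$ times in succession. On that event, suppose that all earlier leaders are in $A_0$. Every individual is within distance $D-1$ of an earlier leader, so none is in $A_0^-$. At least one individual occupies the previous leader's position. Hence the new leader is in $A_0$. □

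## 6. Proofs

### 6.1. Hitting times

**PROOF OF THEOREM 1.** Lemma 4 with $t=\lfloor p^{-D}/(2n+2)\rfloor$ gives $\mathbb E_a\tau\gtrsim p^{-D}$ for $a\in A_0$.

For the upper bound, start $Y$ at any vertex outside $A^*$. Let $\sigma(a)$ be its mean number of visits to $a$ before it hits $A^*$, and write $\max_a\sigma(a)\asymp p^{-h}$. Among the vertices with $\sigma(a)\asymp p^{-h}$, let $A$ consist of those with the smallest value of $f$. Then $A$ misses $A^*$, and $\sigma\lesssim p^{1-h}$ on $A^-$. By Lemma 3(i), $j=D(A)\le D$.

Until it hits $A^*$, the chain $Y$ enters $A^-$ at most once more than it leaves it. Taking expectations and using Lemma 3(ii),

$$p^{j-h}\lesssim 1+p^{j-h+1}.$$

Letting $p\to0$ forces $h\le j\le D$.

From any population, the mean time to the next uniform population is at most $3/2$. Therefore $\mathbb E_x\tau\lesssim p^{-D}$ for every $x\in B$. □

### 6.2. Optimal cooling schedules

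**PROOF OF THEOREM 2.** Suppose that $\sum p_s^D<\infty$, and choose $k$ with $(n+1)\sum_{s>k}p_s^D\le1/2$. Start from a vertex of $A_0$. The first $k$ steps are quiet with positive probability. By Lemma 4, the leader then stays in $A_0$ forever with probability at least $1/2$. So convergence fails.

Suppose now that $\sum p_s^D=\infty$. Put $\varphi_p(x)=p^D\,\mathbb E_x\tau$ on $B$, computed with the fixed parameter $p$, and $\varphi_p=0$ elsewhere. By Theorem 1 this function is bounded, so by Lemma 1 it is Lipschitz in $p$. Conditioning on one step gives

$$p^D\,\mathbf 1_B\le \varphi_p-Q_p\varphi_p+Cp^n, \tag{6.1}$$

since entering $B$ requires a total step.

Let $u_s=\mathbb P_x(X_s\in B)$. Consider a window $k\le s\le t$ with $p_k\le p_0$, and let $L=\sum_{s=k}^tp_s^D$. As $n>D$, we have $\sum_{s=k}^tp_s^n\le p_kL$. Evaluate (6.1) at $p_s$ and $X_{s-1}$, take expectations and sum over the window. The terms in $\varphi$ telescope, up to an error $C\sum(p_s-p_{s+1})\le C$. Thus

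$$\sum_{s=k}^tp_s^Du_{s-1}\le C+Cp_kL.$$

Also $u_t\le u_{s-1}+p_kL$ for every $s$ in the window, again because entering $B$ requires a total step. It follows that

$$u_t\le C/L+Cp_k+p_kL.$$

Fix $M>0$, and for large $t$ take the largest $k$ for which $L\ge M$. Then $L\le M+1$, and $k\to\infty$ as $t\to\infty$. Hence $\limsup u_t\le C/M$, and $M$ is arbitrary. □

### 6.3. Existence of the convergence exponent

Let $\mathcal E_0(t)$ be defined as $\mathcal E(t)$, but over schedules with $p_1\le p_0$. It is nonincreasing in $t$, since a step with $p=0$ preserves the leader. Appendix A.1 shows that $\mathcal E\asymp\mathcal E_0$, so it suffices to study $\mathcal E_0$.

Number the vertices as follows. Vertex 1 is any element of $\mathcal W^*$. Once $1,\dots,i-1$ are chosen, let $G_i$ be the Green matrix for $Z=\{1,\dots,i-1\}$. Give the number $i$ to a remaining vertex whose diagonal entry has a pole of highest order at $p=0$, and call that order $h_i$.

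We have $G_{i+1}\le G_i$ and $G_i(i,i)\ge1/(np)\ge3$, so $h_2\ge h_3\ge\dots\ge1$. A visit to $x$ is followed by a step to $\hat x$ with probability at least $2/3$. Hence $\frac23G_i(x,x)\le1+G_i(\hat x,\hat x)$, and

$$\operatorname{tr}G_i\asymp G_i(i,i)\asymp p^{-h_i}. \tag{6.2}$$

Start the chain at $i$. Let $m_i(y)$ be its mean number of visits to $y$, time 0 included, before it returns to $\{1,\dots,i\}$. Thus

$$m_1=\mu/\mu(1),\qquad m_i=G_i(i,\cdot)/G_i(i,i)\quad(i\ge2).$$

These vectors are bounded, by (6.2) and the choice of vertex 1, and $m_i(i)=1$. Put $\delta_1=0$ and $\delta_i=1/G_i(i,i)$. Since $G_iQ=G_i-I$ off $Z$,

$$m_iQ\ge(1-\delta_i)\,m_i. \tag{6.3}$$

For $j<i$ we also have

$$m_j\ge m_j(i)\,m_i,\qquad (QG_i)(j,i)\le m_j(i). \tag{6.4}$$

The first inequality holds because the visits to $i$ during an excursion from $j$ start disjoint excursions from $i$. The second holds because returning to $\{1,\dots,i-1\}$ takes no longer than returning to $\{1,\dots,j\}$.

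Write $m_j(i)\asymp p^{w_{ji}}$, where $0\le w_{ji}\le\infty$ and $w_{1i}=W(i)<\infty$. Terms with $w_{ji}=\infty$ are omitted below. Define

$$\beta_1=0,\qquad \beta_i=\min_{j<i}\Big(\beta_j+\frac{w_{ji}}{h_i}\Big),\qquad \alpha_*=\min_{i\notin A^*}\beta_i. \tag{6.5}$$

**THEOREM 4.** *We have $\mathcal E_0(t)\asymp t^{-\alpha_*}$.*

**PROOF.** Let $\nu_s$ be the law of $X_s$. Square brackets indicate the value of the parameter.

*Lower bound.* By continuity we may take $p_0\ge p_1\ge\dots\ge p_t>0$. Let $\nu_0$ be uniform on $X$. Put $\varepsilon_1=p_0$ and $\varepsilon_i=p_0t^{-1/h_i}$, so that $\varepsilon_1\ge\varepsilon_2\ge\cdots$. We show by induction on $i$ that

$$\nu_s\gtrsim t^{-\beta_i}\,m_i[p_s\wedge\varepsilon_i],\qquad 0\le s\le t. \tag{6.6}$$

This is clear for $i=1$ and $s=0$. For $i\ge2$ and $p_s\ge\varepsilon_i$, which includes $s=0$, take $j$ attaining the minimum that defines $\beta_i$. The induction hypothesis, Lemma 1 and (6.4) give

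$$\nu_s\gtrsim t^{-\beta_j}m_j[\varepsilon_i]\gtrsim t^{-\beta_j}\varepsilon_i^{w_{ji}}m_i[\varepsilon_i]\asymp t^{-\beta_i}m_i[\varepsilon_i].$$

At each remaining step, $p_s\le\varepsilon_i$. Write $q=p_{s-1}\wedge\varepsilon_i\ge p_s$. By Lemma 1 and (6.3),

$$\nu_{s-1}\ge c\,e^{Kq}m_i[q]\quad\Longrightarrow\quad\nu_s\ge c\,(1-\delta_i[p_s])\,e^{Kp_s}m_i[p_s].$$

Here $\delta_i[p_s]\le\min(1/3,C/t)$, so the product of these at most $t$ factors is bounded below. This proves (6.6). In particular $\nu_t(i)\gtrsim t^{-\beta_i}$, and so $\mathcal E_0(t)\gtrsim t^{-\alpha_*}$.

*Test functions.* For $i\ge2$, let

$$\lambda_i=\frac1{2\operatorname{tr}G_i}\asymp p^{h_i},\qquad g_i=\sum_{k\ge1}(\lambda_iG_i)^k\mathbf 1_i.$$

By (4.1), $\lambda_iG_i\mathbf 1_i\le g_i\le2\lambda_iG_i\mathbf 1_i\le1$. In particular $g_i(i)\gtrsim1$. The identity $g_i=\lambda_iG_i(\mathbf 1_i+g_i)$ shows that $g_i$ is rational, and that $(I-Q)g_i\ge\lambda_ig_i$ off $\{1,\dots,i-1\}$. On that set, use (6.4). Altogether,

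$$Qg_i\le(1-\lambda_i)g_i+C\lambda_i\sum_{j<i}p^{w_{ji}}\mathbf 1_j. \tag{6.7}$$

*The schedule.* Let $u\ge1/p_0$, and let $\eta\in(0,1)$ be a constant chosen below. Start with $p_1=p_0$. While $p_s\ge1/u$, let $k_s$ be the largest integer $k\le h_2$ with $p_s^k\ge1/u$, and put

$$p_{s+1}=p_s(1-\eta p_s^{k_s}).$$

In a step with $k_s=k$, the quantity $p_s^{-k}$ is at most $u$ and increases by at least $\eta$. So there are at most $1+u/\eta$ such steps for each $k$. The first index $\ell$ with $p_\ell<1/u$ therefore satisfies $2\le\ell\lesssim u$.

Define

$$b_1=1,\qquad b_i(p)=\sum_{j<i}b_j(p)\,(p\vee u^{-1/h_i})^{w_{ji}}.$$

Then $b_i$ is a polynomial with nonnegative coefficients, independent of $u$, in the variables $p\vee u^{-1/h_l}$, $2\le l\le i$. The variable with index $l$ changes between $p_s$ and $p_{s+1}$ only if $k_s\ge h_l$. As $h_l\ge h_i$, it is then multiplied by at least $1-\eta p_s^{h_i}$. Hence we can fix $\eta$, independently of $u$, so that for all $i\ge2$

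$$b_i(p_{s+1})\ge\big(1-\tfrac12\lambda_i[p_s]\big)\,b_i(p_s). \tag{6.8}$$

*Upper bound.* For any initial law, we show by induction on $i$ that

$$\nu_{s-1}(i)\lesssim b_i(p_s),\qquad 1\le s\le\ell. \tag{6.9}$$

This is trivial for $i=1$. For $i\ge2$, let $v_s=e^{Kp_s}\sum_y\nu_{s-1}(y)\,g_i[p_s](y)$, so that $\nu_{s-1}(i)\lesssim v_s$. Lemma 1, (6.7) and the induction hypothesis give

$$v_{s+1}\le(1-\lambda_i[p_s])\,v_s+C\lambda_i[p_s]\,b_i(p_s).$$

By (6.8), for any $C'\ge2C$, the inequality $v_s\le C'b_i(p_s)$ passes from $s$ to $s+1$. It holds at $s=1$ for a large constant $C'$, because $b_i(p_0)\ge p_0^{W(i)}$. This proves (6.9).

Since $p_\ell<1/u$, the recursion (6.5) gives $b_i(p_\ell)\asymp u^{-\beta_i}$. Step $\ell-1$ is quiet with probability at least $2/3$, so

$$\tfrac23\,\nu_{\ell-2}(B)\le\sum_{i\notin A^*}\nu_{\ell-1}(i)\lesssim u^{-\alpha_*}.$$

For large $t$, take $u$ to be a small constant multiple of $t$, so that $\ell\le t$. Then $\mathcal E_0(t)\lesssim t^{-\alpha_*}$. Bounded values of $t$ are absorbed in the constant. □

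### 6.4. Bounds on the exponent

**PROOF OF THEOREM 3.** The estimate $\mathcal E(t)\asymp t^{-\alpha_*}$ is Theorem 4 together with Appendix A.1.

*Lower bound in* (3.1). Keep $p$ constant. By Theorem 1 and Markov's inequality, there is an integer $L\asymp p^{-D}$ such that, from any state, the chain stays in $B$ for $s$ steps with probability at most $2^{-\lfloor s/L\rfloor}$. Decomposing at the last entrance into $B$, which is a total step, gives

$$\mathbb P_x(X_t\in B)\le2^{-\lfloor t/L\rfloor}+2Lp^n. \tag{6.10}$$

Take $t=L\lceil n\log_2(1/p)\rceil$. Then $t^{-\alpha_*}\lesssim p^{n-D}$, and letting $p\to0$ gives $D\alpha_*\ge n-D$.

*Part* (ii). Letting $t\to\infty$ in (6.10) gives $\mu(B)\lesssim p^{n-D}$. Hence $\mathcal W^*\subset A^*$, with equality if $|A^*|=1$.

Suppose that $n>2n_*$ and $A=\mathcal W^*\ne A^*$, so that $A^-=A^*\setminus A$. Every vertex is within distance $n_*$ of $A$ or of $A^-$. By connectedness, $j=D(A)\le2n_*+1\le n$. By Lemma 3(ii), the flow into $A^-$ is $\gtrsim p^j$. The flow out is $\lesssim p^{j+1}$, because $W\ge1$ on $A^-$. This is a contradiction.

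*Upper bound in* (3.1). For neighbors $a$ and $b$, stationarity gives $\mu(a)Q(a,b)\le np\,\mu(b)$. By (2.1), $W(b)\le W(a)+n-1$.

Take a shortest path from $A_0$ to $\mathcal W^*$. Its length is between $D$ and $n_\circ$. Its vertex $v$ at distance $D-1$ from $A_0$ therefore satisfies

$$W(v)\le(n-1)(n_\circ+1-D).$$

Some $a\in A_0$ has $W(a)\le W(v)$. If $D=1$, take $a=v$. Otherwise $f>f(A_0)$ on the part of the path from $v$ to $A_0$, except at its endpoint. By Lemma 2(iii), the flow into $A_0$ is then $\gtrsim p^{D-1}\mu(v)$. By Lemma 3(ii), the flow out is $\lesssim p^D\mu(A_0)$. This gives the required $a$.

Now take any schedule with $p_1\le p_0$, and let $\varepsilon=p_0t^{-1/D}$. At the last $s\in\{0,\dots,t\}$ with $p_s\ge\varepsilon$, inequality (6.6) for $i=1$ gives $\nu_s(a)\gtrsim\varepsilon^{W(a)}$. By Lemma 4, the leader then stays in $A_0$ until time $t$ with probability at least $1-(n+1)p_0\ge1/2$. Thus $\mathcal E_0(t)\gtrsim t^{-W(a)/D}$, and $\alpha_*\le W(v)/D$.

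*Part* (iii). The equality $n_\circ=n_*$ is immediate. The other assertion is checked in Appendix A.2. □

## 7. An example with two global minima

Let $E$ be the path $a_0,a_1,\dots,a_7$, on which $f$ takes the successive values

$$1,\ 6,\ 0,\ 5,\ 4,\ 3,\ 2,\ 0 .$$

Then $A^*=\{a_2,a_7\}$ and $n_*=D_*=2$. Take $n=3$, so that (3.2) asserts $\alpha_*\le1$. We show that $\alpha_*\ge7/6$.

By Lemma 2 and (2.1), the probability that $Y$ leaves a vertex has order $p^3$ at $a_2$, order $p^2$ at $a_0$, and order $p$ at $a_1,a_3,\dots,a_6$. These orders are attained by the transitions $a_0\to a_2$ and $a_k\to a_{k+1}$, $1\le k\le6$.

Balance the flows across the cut between $a_k$ and $a_{k+1}$, using Lemma 2.

- For $k=6,5,4,3$ in turn, the leftward flow is $\lesssim p^{8-k}$. Indeed, a transition from $a_l$ across the cut is uphill or has length at least $l-k+1$, so its probability is $\lesssim p^{l-k+1}$. By induction, $W(a_k)\ge7-k$.
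- For $k=6$, the leftward flow is in fact $\lesssim p^3$, so $W(a_6)\ge2$.
- For $k=2$, it is $\lesssim p^5$, so $W(a_2)\ge2$.
- For $k=1$, it is $\lesssim p^5$, so $W(a_0)\ge3$ and $W(a_1)\ge4$.

Hence $\mathcal W^*=\{a_7\}\ne A^*$. Since $r(a_7,a_2)\gtrsim p^5$, balance at $a_2$ gives $W(a_2)=2$.

On leaving any vertex other than $a_7$, the chain $Y$ reaches $a_7$ before returning with probability bounded below. So the diagonal Green entries have the orders of the holding times. The numbering of Section 6.3 therefore begins with $a_7,a_2,a_0$, with $h_2=3$, $h_3=2$ and $h_i=1$ for $i>3$.

It follows that $\beta_2=2/3$. For $i\ge3$ we have $m_2(i)\lesssim p^3G_3(i,i)\lesssim p$, so $w_{2i}\ge1$. We also have $W(i)/h_i\ge3/2$. By induction in (6.5), $\beta_i\ge2/3+1/2$ for all $i\ge3$. Thus $\alpha_*\ge7/6$, contrary to (3.2).

By (A.2) below, the exponent defined through cycles is $2/3$ here, so it differs from $\alpha_*$. The reason for the gain is that a good schedule first drains $a_2$, the minimum that feeds the trap $a_0$.

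## APPENDIX

### A.1. High initial temperatures

We prove that $\mathcal E\gtrsim\mathcal E_0$, the reverse inequality being trivial. Consider a schedule in which exactly the first $k$ parameters exceed $p_0$. Let $M_s$ and $U_s$ be the maxima of $\mathbb P(X_t\in B\mid X_s=y)$ over all populations $y$ and over uniform ones, respectively.

We have $M_t=U_t=1$. A step $s>k$ is quiet with some probability $\theta\ge2/3$. If $M_s\le2U_s$, then

$$M_{s-1}\le\theta U_s+(1-\theta)M_s\le2\theta U_s\le2U_{s-1}.$$

Thus $2U_k\ge M_k\ge\mathcal E_0(t)$. It remains to show that $\max_x\mathbb P_x(X_k=b)\gtrsim1$ for every vertex $b$. We may assume that $k\ge1$.

Choose a neighbor $v$ of $b$. Let $\phi(b)=v$, and for $a\ne b$ let $\phi(a)$ be a neighbor of $a$ closer to $b$. Call a step *guided* if each individual mutates and draws the image of its position under $\phi$. Each of the first $k$ steps is guided with conditional probability at least $(p_0/|E|)^n$.

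A guided step leaves the old leader's vertex empty, so no individual is blocked in two successive guided steps. After $2|E|$ guided steps all individuals are in $\{b,v\}$, and after one more the population is uniform. Guided steps also exchange the uniform populations $b$ and $v$. Guiding the last $\min(k-1,2|E|+1)$ steps before time $k-1$, we obtain

$$\mathbb P_b(X_{k-1}=v)+\mathbb P_b(X_{k-1}=b)\gtrsim1.$$

One more guided step bounds the first term by $C\,\mathbb P_b(X_k=b)$. For the second term, note that $Q_{p'}\ge(p'/p)^nQ_p$ whenever $p'\le p$. Therefore

$$\mathbb P_v(X_k=b)\gtrsim(Q_{p_2}\cdots Q_{p_k})(b,b)\ge(p_k/p_1)^n\,\mathbb P_b(X_{k-1}=b).$$

Since $p_k/p_1\ge p_0$, the claim follows. □

### A.2. The exponent defined through cycles

This section only translates (6.5) into François's notation. Write $Q(x,y)\asymp p^{V_1(x,y)}$. Let $H(x,y)$ be the minimum, over paths from $x$ to $y$, of the largest value of $W(x_k)+V_1(x_k,x_{k+1})$. Using many-step costs instead of $V_1$ gives the same function, because $W(y)\le W(x)+V_1(x,y)$. Balance of flows across cuts shows that $H$ is symmetric.

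A *cycle* $\pi$ is a singleton, or a class of the relation $H\le\lambda$ on $\{W\le\lambda\}$. The exit height $H_e(\pi)$ is defined by the order $p^{-H_e(\pi)}$ of the mean exit time, from any of its points. Put $W(\pi)=\min_\pi W$. François's exponent is

$$\alpha_{\rm cyc}=\min\{W(\pi)/H_e(\pi):\ \pi\cap\mathcal W^*=\varnothing,\ H_e(\pi)>0\}.$$

Let $G$ be the Green matrix for a set $Z$ containing vertex 1, and write $H(y,Z)=\min_{z\in Z}H(y,z)$. For $y\notin Z$ with $W(y)<\infty$,

$$\mu(y)/G(y,y)\asymp p^{H(y,Z)}. \tag{A.1}$$

Indeed, let $\psi(x)$ be the probability of hitting $y$ before $Z$. By stationarity, the left side equals

$$\langle\psi,(I-Q)\psi\rangle_\mu=\tfrac12\sum_{x,x'}\mu(x)Q(x,x')\big(\psi(x)-\psi(x')\big)^2 .$$

Along an optimal path from $y$ to $Z$, the function $\psi$ falls from 1 to 0, which gives the lower bound. The left side is also $\mu(y)$ times the probability of reaching $Z$ before returning to $y$. An excursion from $y$ visits $x$ on average $\mu(x)/\mu(y)$ times. So the left side is at most the stationary flow out of any set that contains $y$ and misses $Z$. For the upper bound, take the set reached from $y$ through edges with $W+V_1<H(y,Z)$.

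We claim that

$$\alpha_{\rm cyc}=\min_{i\notin\mathcal W^*}\frac{W(i)}{h_i}=\min_{i\notin\mathcal W^*}\beta_i. \tag{A.2}$$

A cycle $\pi$ in the definition of $\alpha_{\rm cyc}$ contains a vertex, since otherwise a quiet step would leave it. Let $i$ be its first vertex. The function $H(\cdot,\{1,\dots,i-1\})$ is constant on $\pi$, so (A.1) and (6.2) give $W(\pi)=W(i)$. The mean exit time is at most $\operatorname{tr}G_i$, so $H_e(\pi)\le h_i$.

Conversely, given $i\notin\mathcal W^*$, let $\pi$ be its class at level $W(i)+h_i-1$. By (A.1), $\pi$ contains no earlier vertex, so again $W(\pi)=W(i)>0$. Since $H$ takes integer values, (A.1) with $Z=X\setminus\pi$ gives $H_e(\pi)\ge h_i$. This proves the first equality.

For the second, taking $j=1$ in (6.5) gives $\beta_i\le W(i)/h_i$. Now let $i$ be the first minimizer of $\beta$ outside $\mathcal W^*$, and let $j$ attain the minimum that defines $\beta_i$. Since $\beta_j\le\beta_i$, we have $j\in\mathcal W^*$. By (6.4), $W(i)\le W(j)+w_{ji}=w_{ji}$. Hence $\beta_i\ge W(i)/h_i$, and (A.2) is proved.

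When $\mathcal W^*=A^*$, equation (A.2) reads $\alpha_{\rm cyc}=\alpha_*$. □

## REFERENCES

ANILY, S. and FEDERGRUEN, A. (1987). Ergodicity in parametric nonstationary Markov chains: an application to simulated annealing methods. *Oper. Res.* **35** 867–874.

BENVENISTE, A., MÉTIVIER, M. and PRIOURET, P. (1990). *Adaptive Algorithms and Stochastic Approximations.* Springer, Berlin.

BETZ, V. and LE ROUX, S. (2016). Multi-scale metastable dynamics and the asymptotic stationary distribution of perturbed Markov chains. *Stochastic Process. Appl.* **126** 3499–3526.

BOVIER, A., ECKHOFF, M., GAYRARD, V. and KLEIN, M. (2002). Metastability and low lying spectra in reversible Markov chains. *Comm. Math. Phys.* **228** 219–255.

CATONI, O. (1992). Rough large deviation estimates for simulated annealing: application to exponential schedules. *Ann. Probab.* **20** 1109–1146.

CERF, R. (1996). The dynamics of mutation-selection algorithms with large population sizes. *Ann. Inst. H. Poincaré Probab. Statist.* **32** 455–508.

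CONNORS, D. P. and KUMAR, P. R. (1988). Balance of recurrence order in time-inhomogeneous Markov chains with application to simulated annealing. *Probab. Engrg. Inform. Sci.* **2** 157–184.

FRANÇOIS, O. (2002). Global optimization with exploration/selection algorithms and simulated annealing. *Ann. Appl. Probab.* **12** 248–271.

FREIDLIN, M. I. and WENTZELL, A. D. (1984). *Random Perturbations of Dynamical Systems.* Springer, New York.

FUKUSHIMA-KIMURA, B. H. and SAKAI, A. (2026). Ground-state search MCMC methods incorporating parallel trials. Preprint, arXiv:2612.44543.

HAJEK, B. (1988). Cooling schedules for optimal annealing. *Math. Oper. Res.* **13** 311–329.

TROUVÉ, A. (1996a). Cycle decomposition and simulated annealing. *SIAM J. Control Optim.* **34** 966–986.

TROUVÉ, A. (1996b). Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **32** 299–348.
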